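\documentclass{svproc}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\rk}{\operatorname{rk}}
\renewcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\numberwithin{equation}{section}

\begin{document}
\mainmatter
\title{Limit Laws for the Weight Spectrum of Random Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limit Laws for the Weight Spectrum}
\institute{}
\maketitle

\begin{abstract}
We determine the asymptotic distribution of the number of words of each weight in a uniformly random \([n,k]_q\)-code, when \(k/n\to R\in(0,1)\) and \(\log q=o(n)\). Over a fixed field, the counts in the bulk of the spectrum converge to a Gaussian process with a covariance of sine kernel type. They can be dependent in the limit although their correlations vanish, and the variance of the limit can be smaller than the limit of the variances. Over large fields the top of the spectrum is frozen: its fluctuations are exponentially smaller than the square root of the mean. The main tool is a central limit theorem for sums of scale-invariant functions over a random code.
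\end{abstract}

\section{Introduction}\label{intro}
The weight spectrum of a maximum distance separable (MDS) code is determined by \(n,k\) and \(q\) (MacWilliams and Sloane~\cite{macw}). Ganesan~\cite{gan} showed that if \(n=o(q)\) and \(q=o(n^2)\), then nearly all linear codes of constant rate have this spectrum, up to a factor \(1+o(1)\), at all weights \(w\ge n-k+5\). The proof applies Chebyshev's inequality to the number \(A_w\) of words of weight \(w\) in a random code. It leaves open the true size and law of the fluctuations of \(A_w\).

To our knowledge this law has not been found in the bulk of the spectrum even for binary codes. The first two moments are classical, and in the binary parity check ensemble distinct weights are uncorrelated (Wadayama~\cite{wad}). Linial and Mosheiff~\cite{lm} computed the higher moments for \(q=2\) and found that from some order on they are exponentially larger than Gaussian moments. Samorodnitsky~\cite{sam} extended this and traced it to norms of Krawtchouk polynomials. So the method of moments cannot be applied to \(A_w\) directly. Limit laws are known for the minimum distance (Hao et al.~\cite{hao}) and for the event of being exactly MDS (Appuswamy et al.~\cite{app}; see also~\cite{every}). Doron et al.~\cite{dor} obtain first order estimates for all translates of a test set.

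In this paper we find the law of \(A_w\) for every \(w\), when the rate tends to a limit in \((0,1)\) and \(\log q=o(n)\). The answer differs from what the second moment suggests. Part of the variance, and sometimes nearly all of it, comes from the rare codes whose dual has a word of atypical weight. For a binary code of rate \(1/2\), the standardized count at weight \(n/2\) is asymptotically normal with variance about \(0.57\), not \(1\).

We truncate a test function and its Fourier transform together, and then bound each term of the moment expansion by splitting a matroid into a dense and a sparse part. Several ideas come from elsewhere. The splitting is the principal partition (Bruno and Weinberg~\cite{bw}). Our treatment of the balanced terms is modelled on work on stabilizer states (Gross et al.~\cite{gnw}, Bu et al.~\cite{bgj}, Bittel and Leone~\cite{bl}). We obtain the sine kernel by the spectral projection method of Borodin and Olshanski~\cite{bo}. The argument for weights with few words is close to~\cite{hao} and to the work of Str\"ombergsson and S\"odergren~\cite{ss} on random lattices. A similar passage from Gaussian to heavy-tailed limits occurs in the random energy model (Bovier et al.~\cite{bkl}).

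Section~\ref{main} contains the statements, followed by the preliminary estimates and the proofs.

\section{Limit laws for the weight spectrum}\label{main}
Let \(\C\) be uniform among the \(k\)-dimensional subspaces of \(\F_q^n\) and put \(r=n-k\). All parameters may depend on \(n\), limits are as \(n\to\infty\), and \(c\) denotes positive constants. Except in Theorem~\ref{thm_clt} and Lemma~\ref{lem_mom}, we assume that
\begin{equation}\label{cond}
k/n\longrightarrow R\in(0,1)\quad\text{and}\quad \log q=o(n).
\end{equation}
Let \(S_w\) be the set of vectors of Hamming weight \(w\), and let \(A_w=\#(\C\cap S_w)\). For \(w\geq1\) let \(N_w=A_w/(q-1)\) be the number of lines of weight \(w\) in \(\C\), and let \(N_0=0\). For \(0\le w\le n\) define
\[
v_w=\binom nw(q-1)^w,\qquad \mu_w=\frac{v_w}{q^r},\qquad \nu_w=\frac{\mu_w}{q-1},\qquad \xi_w=\frac{N_w-\nu_w}{\sqrt{\nu_w}}.
\]
The same quantities for \(\C^\perp\) are written \(N_u^*,\nu_u^*,\xi_u^*\). Thus \(\nu^*_u=v_uq^{-k}/(q-1)\).

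Fix a non-trivial additive character \(\chi\) of \(\F_q\). The Krawtchouk polynomials are given by \(K_w(u)=\sum_{x\in S_w}\chi(x\cdot y)\) for \(y\in S_u\). The MacWilliams identity~\cite{macw} reads
\begin{equation}\label{macw}
A_w=\mu_w+(q-1)q^{-r}\sum_{u=1}^nK_w(u)N_u^*.
\end{equation}
Let \(\tilde A_w\) be the right side of~(\ref{macw}) with the \(N^*_u\) replaced by \emph{independent} Poisson variables of means \(\nu_u^*\).

\begin{theorem}\label{thm_all}
Assume~(\ref{cond}) and let \(1\le w\le n\).\\
\((a1)\) If \(\nu_w\) is bounded, then the total variation distance between \(N_w\) and a Poisson variable of mean \(\nu_w\) tends to zero.\\
\((a2)\) If \(\nu_w\to\infty\), then \(\sup_x|\PP(A_w\le x)-\PP(\tilde A_w\le x)|\to0\).
\end{theorem}

We next describe the limits for fixed \(q\). Let \(H(x)=-x\log x-(1-x)\log(1-x)\) and \(h_q(x)=(H(x)+x\log(q-1))/\log q\). Let \(\delta\in(0,1-1/q)\) solve \(h_q(\delta)=R\). This is the relative Gilbert--Varshamov distance of the dual code. Let \(u_*\) be the least \(u\) with \(\nu_u^*\ge1\). Put
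\begin{align*}
\varphi(\omega,\theta)&=\frac1q\left|\sqrt{(q-1)(1-\omega)}-e^{i\theta}\sqrt\omega\right|^2,\\
\Gamma_\omega(j)&=\frac1\pi\int_0^\pi\ind\{h_q(\varphi(\omega,\theta))>R\}\cos(j\theta)\,d\theta,
\end{align*}
and write \(\varphi_-(\omega)=\varphi(\omega,0)\) and \(\varphi_+(\omega)=\varphi(\omega,\pi)\).

\begin{theorem}\label{thm_fixed}
Let \(q\) be fixed and \(k/n\to R\in(0,1)\).\\
\((b1)\) Let \(w_1,\ldots,w_m\) be a fixed number of distinct weights with \(\nu_{w_i}\to\infty\), \(w_i/n\to\omega_i\) and \(\varphi_+(\omega_i)>\delta\). Suppose that each \(w_i-w_l\) is constant or tends to \(\pm\infty\). Then \((\xi_{w_1},\ldots,\xi_{w_m})\) converges in law to a centred Gaussian vector. Its \((i,l)\) covariance is \(\Gamma_{\omega_i}(w_i-w_l)\) in the first case and \(0\) in the second, and \(\Gamma_{\omega_i}(0)>0\).\\
\((b2)\) If \(w/n\to\omega\) and \(\varphi_+(\omega)=\delta\), then \(A_w\) is asymptotically standard normal after a deterministic centring and scaling.\\
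\((b3)\) Suppose that \(w/n\to\omega\) and \(\varphi_+(\omega)<\delta\), and pass to a subsequence on which \(\nu^*_{u_*}\to\nu\). Put \(\rho=(q-1)(1-\delta)/\delta\) and \(z=\zeta/\sqrt\rho\), where \(\zeta\in(-1,0)\) solves
\begin{equation}\label{zeta}
\sqrt{(q-1)\delta(1-\delta)}\,(\zeta+\zeta^{-1})=q-1-q\omega-(q-2)\delta .
\end{equation}
Then \(q^{-r}|K_w(u_*)|\le e^{-cn}\sqrt{\mu_w}\) and, in law,
\begin{equation}\label{frozen}
\frac{A_w-\mu_w}{(q-1)q^{-r}K_w(u_*)}\longrightarrow\sum_{j<0}z^j\Pi_j+\sum_{j\ge0}z^j(\Pi_j-\nu\rho^j)+\frac{\nu}{1-z\rho},
\end{equation}
where the \(\Pi_j\) are independent Poisson variables of means \(\nu\rho^j\).
\end{theorem}

For fixed \(q\) and \(w\geq 1\), the \(\xi_w\) have variances tending to \(1\) and covariances tending to \(0\). The limit in \((b1)\) need not inherit either property. For \(q=2\),
\[
\Gamma_\omega(0)=\frac2\pi\arcsin\min\left(1,\frac{1-2\delta}{2\sqrt{\omega(1-\omega)}}\right),
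\]
and \(R=\omega=1/2\) gives \(\Gamma_\omega(0)\approx0.57\) and \(\Gamma_\omega(2)\approx-0.31\). The limit in~(\ref{frozen}) has infinite variance. Case \((b3)\) occurs exactly when \(\delta>1/q\) and \(\omega>\varphi_+(\delta)\). As \(q\) grows, this threshold tends to \(1-R\), the relative distance of an MDS code.

The next result covers growing fields, including those of~\cite{gan}.

\begin{theorem}\label{thm_grow}
Assume~(\ref{cond}) and \(q\to\infty\). Fix \(\eta>0\) and write each weight as \(w=n-k+tn/\log q\).\\
\((c1)\) With probability \(1-o(1)\), \(A_w=0\) for all \(w\geq1\) with \(t\le-H(R)-\eta\).\\
\((c2)\) For any fixed number of distinct weights with \(|t|\le H(R)-\eta\), the \(\xi_w\) converge jointly to independent standard normal variables.\\
\((c3)\) With probability \(1-o(1)\), \(|\xi_w|\le e^{-cn}\) for all \(w\) with \(t\ge H(R)+\eta\).
\end{theorem}

The bulk limits come from an estimate that makes no use of the Hamming weight. Call \(f:\F_q^n\to\mathbb R\) \emph{scale-invariant} if \(f(\lambda x)=f(x)\) for all \(\lambda\neq0\). This is no restriction when \(q=2\). The transform \(f^*(y)=q^{-r}\sum_xf(x)\chi(x\cdot y)\) is then real and scale-invariant. Put
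\begin{gather*}
X(f)=\sum_{x\in\C}f(x)-f(0)-f^*(0),\qquad \|f\|^2=q^{-r}\sum_xf(x)^2=q^{-k}\sum_yf^*(y)^2,\\
\|f\|_U^8=q^{-4r}\sum_{x,h_1,h_2,h_3}\ \prod_{s\in\{0,1\}^3}f(x+s_1h_1+s_2h_2+s_3h_3).
\end{gather*}
Here \(\|\cdot\|_U\) is a multiple of the \(U^3\) norm of Gowers~\cite{gow}, and so it is a norm.

\begin{theorem}\label{thm_clt}
Let \(q\) be fixed and \(k,r\to\infty\). Let \(f\) be scale-invariant with \((q-1)\|f\|^2=1\). Suppose that for every \(\epsilon>0\),
\begin{equation}\label{lind}
q^{-r}\sum_{|f(x)|>\epsilon}f(x)^2+q^{-k}\sum_{|f^*(y)|>\epsilon}f^*(y)^2\longrightarrow0 .
\end{equation}
If \(\|f\|_U\to0\), then \(X(f)\) is asymptotically standard normal. For \(q=2\) the converse also holds.
\end{theorem}

\subsection*{Preliminary Estimates}
Let \(G_m\) be the \(m\)th moment of a standard normal variable.

\begin{lemma}\label{lem_mom}
Let \(1\le k<n\), let \(f\) be scale-invariant and put \(Y=\sum_{x\in\C}f(x)\).\\
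\((a)\) We have \(\E X(f)^2\le2(q-1)\|f\|^2\) and \(\|f\|_U\le\|f\|\).\\
\((b)\) Suppose that \(\|f\|\le1\) and that \(|f|,|f^*|\le\epsilon\le1\) everywhere. For \(m\le\min(k,r)\),
\[
\E Y^m=G_m\left((q-1)\|f\|^2\right)^{m/2}+O_m\left(q^{m^2}\bigl(\epsilon+\|f\|_U^2+q^{-\min(k,r)}\bigr)\right).
\]
\((c)\) If moreover \(q=2\) and \(k,r\geq 8\), then
\[\E Y^8=105\|f\|^8+30\|f\|_U^8+O(\epsilon+2^{-\min(k,r)}).\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem_mom}\((a)\)}: A given \(d\)-dimensional subspace lies in \(\C\) with probability \(p_d=\prod_{i<d}\frac{q^k-q^i}{q^n-q^i}\le q^{-rd}\). Any two distinct lines have indicators with the same covariance \(p_2-p_1^2\le0\). Hence the variance of \(X(f)\) is at most \((q-1)\|f\|^2\). Its mean is \((p_1-q^{-r})\sum_{x\ne0}f(x)-q^{-r}f(0)\), where \(|p_1-q^{-r}|\le q^{-n}\). By Cauchy--Schwarz the squared mean is at most \((q^{-k}+q^{-r})\|f\|^2\). This gives the first bound.

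For the second bound, define
\begin{equation}\label{amb}
V(h,y)=q^{-r}\sum_xf(x)f(x+h)\chi(x\cdot y)=q^{-k}\sum_xf^*(x)f^*(x+y)\chi(x\cdot h).
\end{equation}
Cauchy--Schwarz and Parseval give
\begin{equation}\label{pars}
|V|\le\|f\|^2,\qquad q^{-n}\sum_{h,y}|V|^2=\|f\|^4,\qquad q^{-n}\sum_{h,y}|V|^4=\|f\|_U^8,
\end{equation}
and so \(\|f\|_U\le\|f\|\).\qed

\emph{Proof of Lemma~\ref{lem_mom}\((b)\) and \((c)\)}: For a subspace \(L\subseteq\F_q^m\), let \(L^n\) be the set of \(m\times n\) matrices with all columns in \(L\). Writing \(x_1,\ldots,x_m\) for the rows, put
\[
t_L=q^{-r\dim L}\sum_{x\in L^n}\prod_{i=1}^mf(x_i).
\]
Regard \(\F_q^m\) as a subspace of \(\F_q^n\). If a matrix has column space \(L_0\), then its rows all lie in \(\C\) with probability \(p_{\dim L_0}=\sum_{L\supseteq L_0}\PP(\C\cap\F_q^m=L)\). Therefore
\begin{equation}\label{expand}
\E Y^m=\sum_Lc_Lt_L,\qquad c_L=q^{r\dim L}\,\PP(\C\cap\F_q^m=L).
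\end{equation}
If \(\dim L=d\), then the last probability lies between \(p_d-q^mp_{d+1}\) and \(p_d\). So \(0\le c_L\le1\) and \(c_L=1-O(q^{m-\min(k,r)})\). There are at most \(q^{m^2}\) terms.

Call \(L\) \emph{balanced} if its \(m\) coordinates can be partitioned into two information sets. We treat the two kinds of terms in turn.

\emph{Unbalanced terms.} We show that \(|t_L|\le\epsilon\). Let \(M\) be the matroid of \(L\), in which \(\rk T\) is the dimension of the projection of \(L\) to \(T\). We use two theorems of Edmonds~\cite{edm} about a matroid on a set \(J\). It has two disjoint bases if \(|J\setminus T|\ge2(\rk J-\rk T)\) for all \(T\subseteq J\). It is covered by two bases if \(|T|\le2\rk T\) for all \(T\subseteq J\).

Choose a set \(J\) of coordinates that maximizes \(|J|-2\rk J\). Comparison with its subsets shows that \(M|J\) has two disjoint bases. Comparison with its supersets shows that \(M/J\) is covered by two bases, so the dual of \(M/J\) has two disjoint bases.

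Let \(L_1\) be the projection of \(L\) to \(J\). Let \(L'\) consist of the words of \(L\) that vanish on \(J\), restricted to \(J^c\). Put \(L_2=(L')^\perp\) and \(d_i=\dim L_i\). By the last paragraph, each of \(L_1,L_2\) has two disjoint information sets. Once the rows indexed by \(J\) are fixed, the other rows range over a coset of \((L')^n\). Poisson summation on this coset gives
\[
|t_L|\le\Bigl(q^{-rd_1}\sum_{x\in L_1^n}\prod_{i\in J}|f(x_i)|\Bigr)\Bigl(q^{-kd_2}\sum_{y\in L_2^n}\prod_{i\in J^c}|f^*(y_i)|\Bigr).
\]
In each bracket, bound the factors outside the two information sets by \(\epsilon\), and apply Cauchy--Schwarz to the two remaining products. This yields
\[
|t_L|\le\epsilon^{|J|-2d_1}\,\epsilon^{|J^c|-2d_2}.
\]
If both exponents vanish, then \(M|J\) and \(M/J\) are each partitioned into two bases, and so is \(M\). Hence \(|t_L|\le\epsilon\) when \(L\) is unbalanced.

\emph{Balanced terms.} After reordering the coordinates, \(L=\{(x,Bx):x\in\F_q^d\}\) with \(B\) invertible and \(m=2d\). The matrix \(B\) is monomial exactly when \(L\) is a direct sum of lines with disjoint supports of size two. There are \(G_m(q-1)^{m/2}\) such spaces, each with \(t_L=\|f\|^m\). They give the main term.

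For general \(B\), fix \(i\) and put \(a_j=B_{ij}\) and \(b_j=(B^{-1})_{ji}\), so that \(\sum_ja_jb_j=1\). For \(z\in(\F_q^n)^d\) put \(F(z)=\prod_jf((B^{-1}z)_j)\). Then \(t_L=q^{-rd}\sum_zF(z)\prod_jf(z_j)\). Cauchy--Schwarz in the variables \(z_j\), \(j\ne i\), gives
\begin{align}
t_L^2&\le q^{-r(d+1)}\sum_{h,z}f(z_i)f(z_i+h)F(z)F(z+he_i)\nonumber\\
&=q^{-n}\sum_{h,y}\overline{V(h,y)}\prod_{j=1}^dV(b_jh,a_jy).\label{conv}
\end{align}
For the equality, expand \(f(z_i)f(z_i+h)\) in characters and substitute \(z=Bx\). We consider two cases.

\((i)\) Suppose that two indices \(j\) have \(a_jb_j\ne0\). Keep these two factors in the product and bound the others by \(1\). H\"older's inequality and~(\ref{pars}) give \(t_L^2\le q^{-n}\sum|V|^3\le\|f\|_U^4\).

\((ii)\) Suppose that for some \(j\) exactly one of \(a_j,b_j\) is zero, say \(a_j=0\). Keep this factor and one factor with \(a_lb_l\neq0\). By Cauchy--Schwarz and~(\ref{pars}),
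\[
t_L^4\le q^{-n}\sum_{h,y}|V(h,y)|^2\,|V(b_jh,0)|^2 .
\]
Parseval, applied to the two forms in~(\ref{amb}), gives
\[
q^{-n}\sum_y|V(h,y)|^2\le q^{-r}\epsilon^2,\qquad\sum_h|V(h,0)|^2=q^{n-2k}\sum_yf^*(y)^4\le q^r\epsilon^2 .
\]
So \(|t_L|\le\epsilon\). If instead \(b_j=0\), exchange the roles of \((f,r)\) and \((f^*,k)\).

If \(B\) is not monomial, then some row has two non-zero entries, and \((i)\) or \((ii)\) applies to that row. With~(\ref{expand}), this proves \((b)\).

For \(q=2\), case \((ii)\) applies to some row unless \(B^{-1}=B^T\), that is, unless \(L\) is self-dual. There are \(135\) binary self-dual codes of length \(8\) (see~\cite{macw}). Of these, \(105\) give the main term. The other \(30\) are copies of the extended Hamming code, which is the code of affine functions on \(\{0,1\}^3\). Each of them has \(t_L=\|f\|_U^8\). This proves \((c)\).\qed

We now specialize to functions of the weight. On \(\mathbb R^{n+1}\), let \(|\cdot|\) be the Euclidean norm and \(e_0,\ldots,e_n\) the standard basis. For \(a\in\mathbb R^{n+1}\), let \(f_a\) take the value \(a_w/\sqrt{(q-1)\mu_w}\) on \(S_w\).

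\begin{lemma}\label{lem_sph}
Let \(W\) be a set of weights, all of the form \(\omega n+o(n)\) uniformly. Suppose that \(1-q\omega/(q-1)\to\gamma\) with \(|\gamma|<1\).\\
\((a)\) For \(w\in W\), we have \(\|f_{e_w}\|_U\le e^{-cn}\) if \(\gamma\ne0\), and \(\|f_{e_w}\|_U=o(1)\) if \(\gamma=0\) and \(q\) is fixed.\\
\((b)\) Suppose that \(\gamma\ne0\) and \(\max_W\nu_w\le e^{o(n)}\). Then the mixed moments of \((N_w)_{w\in W}\) of any fixed order are within \(e^{-cn}\) of those of independent Poisson variables of means \(\nu_w\). The same holds for the dual code.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_sph}}: Fix \(j\ge2\), let \(w,w_1,\ldots,w_j\in W\), and let the \(x_i\) be independent and uniform on \(S_{w_i}\). We claim that
\begin{equation}\label{sums}
\PP(x_1+\cdots+x_j\in S_w)\le
\begin{cases}e^{-cn}&\text{if }\gamma\ne0,\\ o(1)&\text{if }\gamma=0\text{ and }q\text{ is fixed.}\end{cases}
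\end{equation}
Give \(x_i\) independent coordinates instead, each zero with probability \(1-w_i/n\) and otherwise uniform on the non-zero elements. Conditioning on the weights costs a factor of at most \((n+1)^j\). Each coordinate of the sum is non-zero with probability \((1-1/q)(1-\gamma^j)+o(1)\). If \(\gamma\ne0\), then \(\gamma^j\ne\gamma\), and Hoeffding's inequality gives~(\ref{sums}).

If \(\gamma=0\), the same argument shows that \(y=x_2+\cdots+x_j\) has weight \((1-1/q)n+o(n)\) with probability \(1-o(1)\). Fix such a \(y\). For \(q=2\), the weight of \(x_1+y\) is an affine function of a hypergeometric variable with variance of order \(n\). For \(q>2\), fix also the support of \(x_1\). The two supports share at least \((1-2/q-o(1))n\) positions, and the number of cancellations there is binomial with parameter \(1/(q-1)\). In both cases all atoms are \(O(n^{-1/2})\). This proves~(\ref{sums}).

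A cube in the definition of \(\|\cdot\|_U\) is determined by \(x_0=x\) and the three points \(x_i=x+h_i\). Hence \(\|f_{e_w}\|_U^8\le\PP(x_1+x_2-x_0\in S_w)\) for independent uniform points of \(S_w\). This gives \((a)\).

For \((b)\) it suffices to treat factorial moments, which count \(m\)-tuples of distinct lines of \(\C\) with given weights \(w_1,\ldots,w_m\). We have \(v_{w_i}\ge e^{cn}\), \(q^m=e^{o(n)}\) and \(p_m=q^{-rm}(1-O(q^{m-k}))\). So the linearly independent tuples contribute \((1+O(e^{-cn}))\prod_i\nu_{w_i}\). A dependent tuple is specified by a maximal independent subtuple and one of at most \(q^{m^2}\) choices of coefficients. Each remaining line involves at least two members of that subtuple. By~(\ref{sums}), these tuples contribute at most \(e^{o(n)-cn}\).\qed

Put \(\psi(w,u)=K_w(u)\sqrt{v_u/(v_wq^n)}\). By the standard identities for Krawtchouk polynomials~\cite{macw}, the matrix \(\Psi=(\psi(w,u))_{0\le w,u\le n}\) is symmetric and orthogonal, and
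\begin{equation}\label{rec}
\alpha_u\psi(w,u+1)+\beta_u\psi(w,u)+\alpha_{u-1}\psi(w,u-1)=0,
\end{equation}
where \(\alpha_u=\sqrt{(q-1)(u+1)(n-u)}\) and \(\beta_u=q(u+w-n)+n-2u\). Note that \(\alpha_{-1}=\alpha_n=0\). Let \(\Omega=\Psi\,\mathrm{diag}(u/n)\,\Psi\), and let \(g\) be the indicator function of \(\{h_q>R\}\).

\begin{lemma}\label{lem_kr}
\((a)\) Let \(q\) be fixed, \(w/n\to\omega>0\) and \(\varphi_+(\omega)>\delta\). Then for fixed \(j\) with \(w+j\le n\), we have \(\langle e_{w+j},g(\Omega)e_w\rangle\to\Gamma_\omega(j)\). The indices \(u\) for which \(u/n\) is within \(o(1)\) of a root of \(h_q=R\) contribute \(o(1)\) to \(\sum_u\psi(w,u)^2\). For each \(\eta>0\) and large \(n\), the vector \(g(\Omega)e_w\) is within \(\eta\) of a vector supported on \([w-J,w+J]\), with \(J\) independent of \(n\).\\
\((b)\) Let \(q\) be fixed, \(w/n\to\omega\) and \(x_0>\varphi_+(\omega)\). There is a constant \(\kappa<1\) such that \(|\psi(w,u)|\le\kappa|\psi(w,u-1)|\) for large \(n\) and all \(u\ge x_0n\).\\
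\((c)\) Let \(q\) be large and \(\Delta=nq^{-1/4}\). Then \(|\psi(w,u)|\le q^{-1/5}|\psi(w,u-1)|\) for \(u\ge n-w+\Delta\). For all \(u\), we have \(|\psi(w,u)|\le q^{-(|u+w-n|-\Delta)/5}\).
\end{lemma}

\emph{Proof of Lemma~\ref{lem_kr}\((a)\)}: By~(\ref{rec}) and symmetry, \(\Omega\) is tridiagonal, with
\[
\Omega_{w,w}=\frac{(q-1)n-(q-2)w}{qn},\qquad\Omega_{w,w+1}=-\frac{\alpha_w}{qn}.
\]
Near \(w\) its entries converge to those of the Toeplitz matrix with symbol \(\varphi(\omega,\theta)\). This matrix is diagonal if \(\omega=1\), so the boundary at \(n\) has no effect. Thus for every polynomial \(p\),
\begin{equation}\label{toep}
\langle e_{w+j},p(\Omega)e_w\rangle\longrightarrow\frac1\pi\int_0^\pi p(\varphi(\omega,\theta))\cos(j\theta)\,d\theta .
\end{equation}
Taking \(j=0\), we see that the measure with mass \(\psi(w,u)^2\) at \(u/n\) converges weakly to the law of \(\varphi(\omega,\theta)\) for uniform \(\theta\). This law has no atoms if \(\omega<1\). If \(\omega=1\), it is the point mass at \(1/q\in(\delta,1-1/q]\). In either case it does not charge the roots of \(h_q=R\), which gives the second claim. Choosing \(p\) close to \(g\) in \(L^2\) of this law makes \(\limsup|(g(\Omega)-p(\Omega))e_w|\) as small as we wish. The first claim now follows from~(\ref{toep}), and the third follows with \(J=\deg p\).\qed

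\emph{Proof of Lemma~\ref{lem_kr}\((b)\) and \((c)\)}: Suppose that \(\kappa<1\) and that \(|\beta_u|\ge\alpha_u+\alpha_{u-1}/\kappa\) for all \(u\ge u_0\geq1\). Downward induction from \(u=n\) in~(\ref{rec}) gives \(|\psi(w,u)|\le\kappa|\psi(w,u-1)|\) for \(u\ge u_0\).

For fixed \(q\) and \(x=u/n\), the quantities \(\alpha_u/n\) and \(\beta_u/n\) are uniformly close to \(\alpha(x)=\sqrt{(q-1)x(1-x)}\) and \(\beta(x)=(q-2)x+q\omega-q+1\). Expanding both sides shows that
\begin{equation}\label{disc}
\beta(x)^2-4\alpha(x)^2=q^2(x-\varphi_-(\omega))(x-\varphi_+(\omega)).
\end{equation}
So \(|\beta|-2\alpha\) has a positive lower bound on \([x_0,1]\), and \((b)\) follows.

If \(|u+w-n|\ge\Delta\), then \(|\beta_u|\ge n(q^{3/4}-1)\), while always \(\alpha_u\le n\sqrt q\). So we can take \(\kappa=q^{-1/5}\) for \(u\ge n-w+\Delta\). Upward induction from \(u=0\) gives the same decay on the other side of \(n-w\). Since \(|\psi|\le1\), this proves \((c)\).\qed

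We finish with the form in which these estimates are used. From the definitions,
\[
X(f_a)=\langle a,\xi\rangle,\qquad(q-1)\|f_a\|^2=|a|^2,\qquad f_a^*=\frac{(\Psi a)_u}{(q-1)\sqrt{\nu_u^*}}\ \text{ on }S_u .
\]
The MacWilliams identity becomes \(\xi=\Psi\xi^*\). We refer to the substitution that defines \(\tilde A_w\) as the \emph{Poisson model}. In that model we define \(\xi\) as \(\Psi\xi^*\), so that \(\xi_w\) is the standardized \(\tilde A_w\). The following hold both for the code and for the Poisson model.\\
\((p1)\) For every \(b\), we have \(\E\langle b,\xi^*\rangle^2\le2|b|^2\).\\
\((p2)\) Let \(\tau=\sum_{u\in D}\nu_u^*\). With probability at least \(1-\tau\), all \(N_u^*\) with \(u\in D\) vanish, and then \(|\langle b\ind_D,\xi^*\rangle|\le|b|\sqrt\tau\) for every \(b\).\\
\((p3)\) Suppose that \(|a|\le1\), \(|a|\to\sigma\) and, for every fixed \(K\),
\begin{equation}\label{flat}
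\max_w\frac{|a_w|}{\sqrt{\nu_w}}+\max_u\frac{|(\Psi a)_u|}{\sqrt{\nu^*_u}}+\|f_a\|_U=o(q^{-K}).
\end{equation}
Then \(\langle a,\xi\rangle\) converges in law to \(N(0,\sigma^2)\).

For the code, \((p1)\) is Lemma~\ref{lem_mom}\((a)\) applied to \(\C^\perp\), and \((p3)\) follows from Lemma~\ref{lem_mom}\((b)\). For the model they follow from independence, since the \(j\)th cumulant of \(\langle b,\xi^*\rangle\) is \(\sum_{u\geq1}b_u^j(\nu_u^*)^{1-j/2}\) for \(j\ge2\). Property \((p2)\) is Markov's inequality.

Finally, \(|K_w(u)|\le v_w\) gives \(|\psi(w,u)|\le(q-1)\sqrt{\nu_w\nu_u^*}\). So if \(b=\Psi a\) and \(a'=\Psi(b\ind_{D^c})\), then
\begin{equation}\label{trunc}
\max_w\frac{|a'_w-a_w|}{\sqrt{\nu_w}}\le(q-1)\sum_{u\in D}|b_u|\sqrt{\nu_u^*}.
\end{equation}
This lets us truncate on the dual side without losing control of the first term in~(\ref{flat}).

\subsection*{Proof of Theorem~\ref{thm_clt}}
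Put \(f_1=f\ind\{|f|>\epsilon\}\), and define \(f_2\) by \(f_2^*=f^*\ind\{|f^*|>\epsilon\}\). By~(\ref{lind}) we can let \(\epsilon\to0\) so slowly that \(\|f_1\|,\|f_2\|\le\epsilon\). Then
\[
|f_1^*|\le q^{-r}\sum_x|f_1(x)|\le\|f_1\|^2/\epsilon\le\epsilon,
\]
and in the same way \(|f_2|\le\epsilon\). So \(f_0=f-f_1-f_2\) satisfies \(|f_0|,|f_0^*|\le2\epsilon\) and \(\|f-f_0\|\le2\epsilon\). By Lemma~\ref{lem_mom}\((a)\), \(X(f)-\sum_{x\in\C}f_0(x)\to0\) in \(L^2\), and \(\|f_0\|_U=\|f\|_U+o(1)\). If \(\|f\|_U\to0\), then Lemma~\ref{lem_mom}\((b)\), applied to \(f_0/2\), gives Gaussian limits for all moments.

Conversely, let \(q=2\) and let \(X(f)\) be asymptotically standard normal. By Lemma~\ref{lem_mom}\((b)\), every moment of \(\sum_{x\in\C}f_0(x)\) is bounded. Hence the eighth moment tends to \(105\), and Lemma~\ref{lem_mom}\((c)\) gives \(\|f_0\|_U\to0\).\qed

\subsection*{Proof of Theorem~\ref{thm_fixed}}
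Every step below applies also to the Poisson model, with the same centring and scaling. We have \(\nu_u^*=q^{n(h_q(u/n)-R)+o(n)}\) uniformly in \(u\), and
\begin{equation}\label{ratio}
\nu^*_{u+1}/\nu_u^*=(q-1)(n-u)/(u+1).
\end{equation}
Where \(\nu_u^*\le n\), this ratio is bounded away from \(1\). Hence for \(0<T\le n\), the numbers \(\nu_u^*\) that are at most \(T\) have sum \(O(T)\).

\emph{Proof of \((b1)\)}: Let \(a\) be a linear combination of the \(e_{w_i}\) with fixed coefficients and \(|a|=1\), and put \(b=\Psi a\). Let \(\tau\) be the norm of \(b\) restricted to \(\{u:1/n\le\nu_u^*\le n\}\). By Lemma~\ref{lem_kr}\((a)\), \(\tau\to0\). Put
\[
M=\min(n,1/\tau),\qquad D=\{u:\nu_u^*\le M\},\qquad a'=\Psi(b\ind_{D^c}).
\]
Split \(D\) according to whether \(\nu_u^*\le1/M\). Applying \((p2)\) to the first part and \((p1)\) to the second, we see that \(\langle a-a',\xi\rangle\to0\) in probability. The same splitting gives
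\[
\sum_{u\in D}|b_u|\sqrt{\nu_u^*}=O(M^{-1/2}+\tau M^{1/2})=o(1).
\]

We check~(\ref{flat}) for \(a'\). The first term is \(o(1)\) by~(\ref{trunc}), since \(\nu_{w_i}\to\infty\). The second is at most \(M^{-1/2}\). By Lemma~\ref{lem_kr}\((a)\), \(|a'-g(\Omega)a|\to0\). So \(a'\) is within any fixed distance of a combination of boundedly many vectors \(e_{w_i+j}\), with \(j\) and the coefficients bounded. Lemma~\ref{lem_sph}\((a)\) applies to each of these vectors, because \(h_q(\omega_i)\ge1-R>0\) forces \(|\gamma|<1\). The triangle inequality and Lemma~\ref{lem_mom}\((a)\) now give \(\|f_{a'}\|_U\to0\).

By \((p3)\), \(\langle a,\xi\rangle\) is asymptotically normal with variance \(\lim\langle a,g(\Omega)a\rangle\). Lemma~\ref{lem_kr}\((a)\) identifies this with the stated quadratic form, and the Cram\'er--Wold device gives joint convergence. Lastly, \(\varphi_-(\omega_i)\le1-1/q\) and \(\varphi_+(\omega_i)>\delta\). So the range of \(\varphi(\omega_i,\cdot)\) meets the open set \(\{h_q>R\}\), and \(\Gamma_{\omega_i}(0)>0\).

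\emph{Proof of \((b2)\) and \((b3)\)}: Here \(\varphi_+(\omega)\le\delta\). Since \(\varphi_+\ge1-1/q\) on \([0,1/q]\), we have \(\omega>1/q\), that is, \(\beta(1)>0\). By~(\ref{disc}), \(\beta(\delta)\ge2\alpha(\delta)\), with equality exactly in case \((b2)\).

We have \(u_*/n\to\delta\). By~(\ref{ratio}) we may pass to a subsequence on which \(\nu^*_{u_*+j}\to\nu\rho^j\) for every \(j\in\mathbb Z\), with \(1\le\nu\le\rho\). Put \(s^2=\sum_{u\ge u_*}\psi(w,u)^2\), which is positive because \(K_w(n)\ne0\). Let \(b_u=\psi(w,u)/s\) and
\begin{equation}\label{tdef}
T=\frac{\xi_w}s+\sum_{u<u_*}b_u\sqrt{\nu_u^*}=\sum_{u<u_*}\frac{b_uN_u^*}{\sqrt{\nu_u^*}}+\sum_{u\ge u_*}b_u\xi_u^* .
\end{equation}
By~(\ref{rec}), \(b_{u_*+j}\) is bounded for each fixed \(j\in\mathbb Z\). Along a further subsequence it converges to a limit \(y_j\), and
\begin{equation}\label{limrec}
\alpha(\delta)(y_{j+1}+y_{j-1})+\beta(\delta)y_j=0,\qquad\sum_{j\ge0}y_j^2\le1 .
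\end{equation}
For fixed \(J\), the terms with \(u<u_*-J\) on the right of~(\ref{tdef}) all vanish with probability \(1-O(\rho^{-J})-o(1)\).

In case \((b2)\), the solutions of the recurrence are \((-1)^j(c_1+c_2j)\), so~(\ref{limrec}) forces \(y=0\). Hence the terms with \(u<u_*+J_n\) are negligible if \(J_n\to\infty\) slowly enough. By Lemma~\ref{lem_kr}\((b)\) and \((p1)\), so are the terms with \(u>(\delta+\eta_n)n\), if \(\eta_n\to0\) slowly enough. On the remaining window \(b\) has norm \(1-o(1)\), and the \(\nu^*_u\) tend to infinity uniformly while staying below \(e^{o(n)}\). In the Poisson model, the cumulants show that the moments of the sum over this window tend to \(G_m\). By Lemma~\ref{lem_sph}\((b)\), the moments for the code differ from these by \(e^{o(n)-cn}\). Thus \(T\to N(0,1)\), whichever subsequence was chosen.

In case \((b3)\), apply Lemma~\ref{lem_kr}\((b)\) with \(\varphi_+(\omega)<x_0<\delta\). It gives \(|\psi(w,u_*)|\le e^{-cn}\), which is the stated bound on \(K_w(u_*)\). It also gives \(|b_{u_*+j}|\le\kappa^j\) for \(j\ge0\). So \(\sum_{j\geq 0}y_j^2=1\), and by~(\ref{limrec}), \(y_j=y_0\zeta^j\) with \(y_0\ne0\). By Lemma~\ref{lem_sph}\((b)\), \((N^*_{u_*+j})_{|j|\le J}\) converges in law to \((\Pi_j)_{|j|\le J}\). By \((p1)\), the terms with \(j>J\) have \(L^2\) norm \(O(\kappa^J)\). Therefore
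\begin{equation}\label{tlim}
\frac{\sqrt{\nu^*_{u_*}}}{b_{u_*}}\,T\longrightarrow\sum_{j<0}z^j\Pi_j+\sum_{j\ge0}z^j(\Pi_j-\nu\rho^j).
\end{equation}

It remains to evaluate the centring in~(\ref{tdef}). The sequence \(\ell_u=\sqrt{\nu_u^*}\) is proportional to \(\psi(0,u)\), so it satisfies~(\ref{rec}) with \(w=0\). Multiply the recurrence for \(b\) by \(\ell_u\) and the recurrence for \(\ell\) by \(b_u\). Subtracting and summing over \(u<u_*\) gives
\[
qw\sum_{u<u_*}b_u\ell_u=\alpha_{u_*-1}\,(b_{u_*-1}\ell_{u_*}-b_{u_*}\ell_{u_*-1}).
\]
By~(\ref{zeta}), \(q\omega=\alpha(\delta)(\rho^{1/2}+\rho^{-1/2}-\zeta-\zeta^{-1})\). Hence
\[
\frac{\ell_{u_*}}{b_{u_*}}\sum_{u<u_*}b_u\ell_u\longrightarrow\frac{\nu\,\alpha(\delta)(\zeta^{-1}-\rho^{-1/2})}{q\omega}=\frac{\nu}{z\rho-1}.
\]
The left side of~(\ref{frozen}) equals \(\ell_{u_*}\xi_w/(sb_{u_*})\), so~(\ref{frozen}) follows from~(\ref{tlim}).\qed

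\subsection*{Proof of Theorem~\ref{thm_grow}}
Write \(H=H(R)\). By~(\ref{cond}), uniformly for bounded \(t\),
\begin{equation}\label{grow}
\log\nu_w=(H+t)n+o(n),\qquad\log\nu^*_{n-w}=(H-t)n+o(n).
\end{equation}
Both \(\nu_w\) and \(\nu_u^*\) increase up to the weight \((1-1/q)n+O(1)\). Beyond it they are at least \(q^{cn}\). So \((c1)\) follows from Markov's inequality. Note also that \(\Delta\log q=o(n)\).

For \((c2)\), let \(a\) be a unit vector supported on the given weights, and put \(b=\Psi a\). Let
\[
D=\{u:u\le k-(H-\eta/10)n/\log q\},\qquad a'=\Psi(b\ind_{D^c}).
\]
By Lemma~\ref{lem_kr}\((c)\) and~(\ref{grow}),
\begin{equation}\label{dest}
|b\ind_D|\le e^{-0.18\eta n+o(n)},\quad\sum_{u\in D}\nu^*_u\le e^{0.1\eta n+o(n)},\quad\min_{u\notin D}\nu_u^*\ge e^{0.1\eta n-o(n)}.
\end{equation}
So \(|a-a'|\) and the right side of~(\ref{trunc}) are exponentially small. On the support of \(a\) we have \(\nu_w\ge e^{\eta n-o(n)}\), and Lemma~\ref{lem_sph}\((a)\) applies with \(\gamma=R\). Hence all three terms of~(\ref{flat}) for \(a'\) are at most \(e^{-cn}\), which is \(o(q^{-K})\). Now \((p1)\) and \((p3)\) give \(\langle a,\xi\rangle\to N(0,1)\), proving \((c2)\).

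For \((c3)\), take instead \(D=\{u:u\le k-(H+\eta/2)n/\log q\}\). Then \(\sum_D\nu_u^*\le e^{-cn}\). By Lemma~\ref{lem_kr}\((c)\), \(|\psi(w,u)|\le e^{-cn}\) for all \(u\notin D\) and all \(w\) with \(t\ge H+\eta\). By \((p1)\), \(|\xi^*|\le n\) with probability \(1-o(1)\). Applying these bounds and \((p2)\) to \(\xi=\Psi\xi^*\) proves \((c3)\).\qed

\subsection*{Proof of Theorem~\ref{thm_all}}
It suffices to find, in every subsequence, a further subsequence along which the claim holds. So assume that \(w/n\to\omega\), and that \(q\) is either constant or tends to infinity.

In \((a1)\) we may assume that \(\nu_w\) converges, and the claim is clear if the limit is \(0\). Otherwise \(h_q(\omega)=1-R\) for constant \(q\), and \(\omega=1-R\) for \(q\to\infty\). In both cases \(0<|\gamma|<1\), and Lemma~\ref{lem_sph}\((b)\) gives the Poisson limit.

Now consider \((a2)\). For constant \(q\), the proof of Theorem~\ref{thm_fixed} shows that \(A_w\) and \(\tilde A_w\) have the same limit under the same normalization. This limit has no atoms. In case \((b3)\) this holds because its summands are independent and the largest atom of \(\Pi_j\) tends to zero as \(j\to\infty\). So both distribution functions converge uniformly.

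Let \(q\to\infty\). By~(\ref{grow}) we may assume that \(t\to t_0\in[-H,\infty]\). Suppose first that \(t_0<H\). Then~(\ref{dest}) holds for \(a=e_w\) and a small \(\eta\). By \((p1)\) and the cumulant formula, \(\xi_w\to N(0,1)\) in the Poisson model. The same holds for the code: use \((c2)\) if \(t_0>-H\), and use Lemma~\ref{lem_sph}\((b)\) with \(\nu_w\to\infty\) if \(t_0=-H\).

Suppose finally that \(t_0\ge H\). By~(\ref{grow}), \(u_*=k-(H+o(1))n/\log q\). The ratio~(\ref{ratio}) tends to infinity uniformly for \(u\le u_*+1\). So along a subsequence there is \(u_1\in\{u_*,u_*+1\}\) with
\[
\nu^*_{u_1}\to\infty,\qquad\nu^*_{u_1-1}\to\nu\in[0,\infty),\qquad\sum_{u<u_1-1}\nu_u^*\to0 .
\]
Put
\[
s^2=\sum_{u\ge u_1}\psi(w,u)^2,\qquad N=N^*_{u_1-1},\qquad T=\frac1s\sum_{u\ge u_1}\psi(w,u)\xi_u^*,
\]
and let \(u_2=\max(u_1,\lceil n-w+\Delta\rceil)\). By Lemma~\ref{lem_kr}\((c)\) and \((p1)\), the terms of \(T\) with \(u>u_2\) are negligible. By~(\ref{grow}), \(\nu^*_{u_2}=e^{o(n)}\). So Lemma~\ref{lem_sph}\((b)\) applies to the dual weights in \([u_1-1,u_2]\). It follows that, for the code and for the model, \((N,T)\) converges in law to an independent pair consisting of a Poisson variable of mean \(\nu\) and a standard normal variable. As the first is integer valued and the second has no atoms, the probabilities \(\PP(T\le x+yN)\) converge uniformly in \(x\) and \(y\).

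By \((p2)\), with probability \(1-o(1)\) we have \(\xi_w=sT+s'N+s''\), where \(s'\) and \(s''\) are deterministic and are the same for the code and for the model. This proves \((a2)\).\qed

\begin{thebibliography}{99}

\bibitem{macw} MacWilliams, F. J., Sloane, N. J. A.: The Theory of Error-Correcting Codes. North-Holland, (1977).

\bibitem{gan} Ganesan, G.: Approximate MDS Property of Linear Codes. arXiv preprint, (2021).

\bibitem{wad} Wadayama, T.: Asymptotic Concentration Behaviors of Linear Combinations of Weight Distributions on Random Linear Code Ensemble. arXiv:0803.1025, (2008).

\bibitem{lm} Linial, N., Mosheiff, J.: On the Weight Distribution of Random Binary Linear Codes. Random Structures and Algorithms, vol. 56, (2020). arXiv:1806.08392.

\bibitem{sam} Samorodnitsky, A.: Weight Distribution of Random Linear Codes and Krawtchouk Polynomials. Random Structures and Algorithms, (2024).

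\bibitem{hao} Hao, J., Huang, H., Livshyts, G., Tikhomirov, K.: Distribution of the Minimum Distance of Random Linear Codes. IEEE Transactions on Information Theory, vol. 68, (2022). arXiv:1912.12833.

\bibitem{app} Appuswamy, R., Bazzani, M., Congero, S., Connelly, J., Ekaireb, M., Zeger, K.: Probability of Super-Regular Matrices and MDS Codes over Finite Fields. arXiv:2603.20983, (2026).

\bibitem{every} The MDS Probability of a Random Linear Code at Every Rate. arXiv:2612.33565, (2026).

\bibitem{dor} Doron, D., Leonov, T., Mosheiff, J., Navas, H., Resch, N., Ribeiro, J.: Discrepancy for Random Linear Codes. arXiv:2606.24471, (2026).

\bibitem{bw} Bruno, J., Weinberg, L.: The Principal Minors of a Matroid. Linear Algebra and its Applications, vol. 4, (1971).

\bibitem{gnw} Gross, D., Nezami, S., Walter, M.: Schur--Weyl Duality for the Clifford Group with Applications. Communications in Mathematical Physics, vol. 385, (2021).

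\bibitem{bgj} Bu, K., Gu, W., Jaffe, A.: Quantum Entropy and Central Limit Theorem. Proceedings of the National Academy of Sciences, vol. 120, (2023).

\bibitem{bl} Bittel, L., Leone, L.: Operational Interpretation of the Stabilizer Entropy. arXiv preprint, (2025).

\bibitem{bo} Borodin, A., Olshanski, G.: Asymptotics of Plancherel-Type Random Partitions. Journal of Algebra, vol. 313, (2007).

\bibitem{ss} Str\"ombergsson, A., S\"odergren, A.: On the Generalized Circle Problem for a Random Lattice in Large Dimension. Advances in Mathematics, vol. 345, (2019).

\bibitem{bkl} Bovier, A., Kurkova, I., L\"owe, M.: Fluctuations of the Free Energy in the REM and the \(p\)-Spin SK Models. Annals of Probability, vol. 30, (2002).

\bibitem{gow} Gowers, W. T.: A New Proof of Szemer\'edi's Theorem. Geometric and Functional Analysis, vol. 11, (2001).

\bibitem{edm} Edmonds, J.: Minimum Partition of a Matroid into Independent Subsets; Lehman's Switching Game and a Theorem of Tutte and Nash-Williams. Journal of Research of the National Bureau of Standards, vol. 69B, pp. 67--72 and 73--77, (1965).

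\end{thebibliography}
\end{document}
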